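# On the convergence of maximal rewards in semi-Markov decision chains and games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite state and action semi-Markov decision chains of duration $t$, with arbitrary chain structure. Holding times have finite second moments, and no recurrent class is traversed in zero time. The reward of a sojourn, as a function of the time remaining, is right continuous with left limits and approaches its limit integrably fast. We show that the maximal total reward minus a linear term converges for all such rewards if and only if the classes of maximal gain satisfy a nonarithmetic condition.

For turn-based zero-sum games, nonarithmetic return times are not enough. Convergence does hold if every recurrent class contains a holding time with an absolutely continuous component. The error is then exponentially small under exponential moments and $O(t^{-p})$ under moments of order $p+2$, given matching conditions on the rewards. Whenever convergence holds, there are initially stationary policies that are ε-optimal for all durations.

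## 1. Introduction

Let $V(t)$ be the vector of maximal expected rewards in a finite decision process of duration $t$, and let $U=\lim t^{-1}V(t)$. For continuous time Markov decision chains, Lembersky [9] proved that $V(t)-tU$ converges, whatever the chain structure. This paper removes the assumption of exponential holding times. Under second moments and mild regularity conditions, stated as (A1)–(A3) below, we give a necessary and sufficient condition for convergence (Theorem 1). We then let an opponent control some of the states. When every recurrent class contains a nonsingular holding time, we prove convergence for this game, with rates under stronger moment and reward assumptions (Theorem 2).

From convergence we deduce that a single decision rule, used until a fixed time before the end, is ε-optimal for every duration (Theorem 3). The rates bound the length of the final segment.

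For Markov chains, Zijm [18] sharpened Lembersky's theorem by showing that the convergence is exponential. In discrete time, Schweitzer and Federgruen, following Brown [3] and Lanery [8], found the exact aperiodicity condition for convergence [13] and proved a geometric rate [15]. The condition in Theorem 1 is modelled on theirs. For semi-Markov chains, Jewell [6] expanded the reward of a fixed stationary policy, and the average reward equations are treated in [4] and [14]. Allamigeon, Boyet and Gaubert [1] study the optimal finite duration value when holding times are deterministic. They identify its growth rate and obtain a periodic regime for integer holding times. With one state and one action, our subject reduces to the key renewal theorem and remainder estimates such as Stone's [17]. We know of no earlier convergence theorem for $V(t)-tU$ with general holding time laws, for one player or for two.

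With exponential holding times, $V$ solves an ordinary differential equation, and the finite dimensional theory of nonexpansive maps is available [7], [16]. In general $V(t)$ depends on the whole past of $V$, and $V$ may be discontinuous. Moreover, a player can use one holding time to cancel the randomness of another. For this reason two natural extensions of the key renewal theorem to controlled processes are false, as we show in Section 6.

### 1.1. The decision processes

The state space is $S=\{1,\dots,N\}$. State $i$ has a finite nonempty action set $A_i$. These sets are disjoint, with union $A$. Each action $a$ carries a law $P_a$, with expectation $E_a$, for a pair $(J,\tau)\in S\times[0,\infty)$, the next state and the holding time. It also carries a function $R_a:[0,\infty)\to\mathbb R$. The number $R_a(t)$ is the expected reward of a sojourn begun with time $t$ remaining, including any terminal reward paid if $\tau>t$.

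As in [9], the clock shows the time remaining. At $(i_n,t_n)$ an action $a_n\in A_{i_n}$ is chosen. Given the past, $(i_{n+1},\tau_n)$ has law $P_{a_n}$, and $t_{n+1}=t_n-\tau_n$. The total reward is $\sum_{n:\,t_n\ge0}R_{a_n}(t_n)$. For convenience the process continues, without reward, after the clock becomes negative.

A maximizer chooses the actions in a set $S_+$ of states, and a minimizer chooses them in $S_-=S\setminus S_+$. If $S_-$ is empty, we say there is *one controller*. The symbol $\operatorname{opt}$ means $\max$ in $S_+$ and $\min$ in $S_-$. We write $|x|=\max_i|x_i|$.

A *decision rule* $f$ selects $f(i)\in A_i$ for every $i$. Its recurrent classes are those of the matrix $P_{f(i)}(J=j)$. A set $B\subset A$ is *unavoidable* if every recurrent class of every rule $f$ contains a state $i$ with $f(i)\in B$. We assume throughout:

- **(A1)** The actions with $P_a(\tau>0)>0$ form an unavoidable set.
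- **(A2)** $E_a\tau^2<\infty$ for all $a$.
- **(A3)** Each $R_a$ is right continuous with left limits and has a finite limit $r_a$ at infinity. The function $\rho(t)=\max_a\sup_{s\ge t}|R_a(s)-r_a|$ is integrable on $[0,\infty)$.

Under (A2), assumption (A3) allows reward rates, lump sums at transitions, and a terminal reward vector.

The value $V$ is the solution (Lemma 4) of
$$V_i(t)=\operatorname*{opt}_{a\in A_i}\{R_a(t)+E_aV_J(t-\tau)\}\quad(t\ge0),\qquad V(t)=0\quad(t<0).\tag{1}$$
The limit $U=\lim t^{-1}V(t)$ exists and depends only on the laws $P_a$ and the numbers $r_a$ (Lemmas 5 and 6).

A *policy* $\pi$ assigns a decision rule to each $t\ge0$, in a Borel manner. It is *ε-optimal* if, from every $(i,t)$, the maximizer obtains at least $V_i(t)-\varepsilon$ by following it, and the minimizer concedes at most $V_i(t)+\varepsilon$ by following it. In each case the opponent may use any history dependent randomized strategy. We let $\pi^*$ be a policy attaining the optimum in (1).

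### 1.2. Statement of results

For $B\subset A$ put $C(B)=\{i:B\cap A_i\ne\emptyset\}$. A nonempty $B$ is a *class* if its actions lead only into $C(B)$ and the states of $C(B)$ communicate through them. We operate a class by choosing uniformly from $B\cap A_i$ in state $i$. If $\nu_a>0$ are the resulting stationary frequencies of the actions, the *gain* of $B$ is $\sum\nu_ar_a/\sum\nu_aE_a\tau$. The denominator is positive by (A1).

The class is *critical* if its gain equals $U_i$ for all $i\in C(B)$. The states of a critical class are also called critical. A law is *nonarithmetic* if it is not concentrated on $d\mathbb Z$ for any $d>0$. Our two conditions are:

- **(NA)** Every critical state $i$ lies in some critical class under which the time between successive visits to $i$ is nonarithmetic.
- **(AC)** The actions for which the law of $\tau$ has a nonzero absolutely continuous component form an unavoidable set.

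**Theorem 1.** *Assume (A1)–(A3) and one controller. If (NA) holds, then $V(t)-tU$ converges as $t\to\infty$. If (NA) fails, there are reward functions satisfying (A3), with the same limits $r_a$, for which $V(t)-tU$ does not converge.*

**Theorem 2.** *Assume (A1)–(A3) and (AC), with one or two players. Then $V(t)-tU$ converges to a vector $Y$. Moreover:*

*(i) If for some $\alpha>0$ we have $E_ae^{\alpha\tau}<\infty$ for all $a$ and $\rho(t)=O(e^{-\alpha t})$, then $V(t)=tU+Y+O(e^{-\beta t})$ for some $\beta>0$.*

*(ii) If for some $p>0$ we have $E_a\tau^{p+2}<\infty$ for all $a$ and $\int_0^\infty t^p\rho(t)\,dt<\infty$, then $V(t)=tU+Y+O(t^{-p})$.*

**Theorem 3.** *Assume (A1)–(A3), with one or two players, and suppose $V(t)-tU$ converges. Then there is a decision rule $f$ with the following property. For each $\varepsilon>0$ there is a time $t(\varepsilon)$ such that the policy using $f$ for $t\ge t(\varepsilon)$ and $\pi^*(t)$ for $t<t(\varepsilon)$ is ε-optimal. As $\varepsilon\downarrow0$, one may take $t(\varepsilon)=O(\log(1/\varepsilon))$ under the hypotheses of Theorem 2(i), and $t(\varepsilon)=O(\varepsilon^{-1/p})$ under those of Theorem 2(ii).*

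The model of [9] is included, although it allows actions to change during a stay in a state. Given rates $q(j\mid i,a)$, reward rates $r(i,a)$ and a terminal vector $v$, choose $\lambda>\max|q(i\mid i,a)|$ and give each state $i$ a copy $i'$.

- State $i$ has one action, with reward function $v_ie^{-\lambda t}$. It leads to $i'$ after an exponential time of rate $\lambda$.
- In $i'$, action $a$ pays $r(i,a)/\lambda$ and leads at once to $j$ with probability $\delta_{ij}+q(j\mid i,a)/\lambda$.

Then (1) reduces to $\frac{d}{dt}V_i=\max_a\{r(i,a)+\sum_jq(j\mid i,a)V_j\}$ with $V(0)=v$, and the same reduction holds for each fixed policy. So Theorems 2(i) and 3 contain both theorems of [9] and the exponential rate of [18].

## 2. Preliminaries

We repeatedly use the inequality
$$\operatorname*{opt}_a x_a-\operatorname*{opt}_a x'_a\le\max_a(x_a-x'_a).\tag{2}$$
In Lemmas 1 and 2 the actions may be chosen in any nonanticipating way, and the past may include auxiliary randomness.

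**Lemma 1.** *If $B$ is unavoidable, there is $p_B>0$ such that, given any past, one of the next $N$ actions lies in $B$ with probability at least $p_B$.*

**Proof.** Let $S_0=\emptyset$. Let $S_{k+1}$ be the set of $i$ such that $P_a(J\in S_k)>0$ for every $a\in A_i\setminus B$. These sets increase, so $S_{N+1}=S_N$.

Suppose $S_N\ne S$. Then each state outside $S_N$ has an action, not in $B$, that keeps the process outside $S_N$. A rule using these actions has a recurrent class avoiding $B$, which is impossible. So $S_N=S$, and we may take for $p_B$ the $N$th power of the least positive $P_a(J=j)$. ∎

For nonincreasing $\phi\ge0$ write $\hat\phi(T)=\sum_{k\ge0}\phi(T+k)$. Put $\bar F(s)=\max_aP_a(\tau>s)$.

**Lemma 2.** *There is $\kappa\ge1$ such that, for every $s$, the expected number of $n$ with $t_n\in[s,s+1)$ is at most $\kappa$. If $t_0\ge T$ and $\sigma=\min\{n:t_n<T\}$, then $E\sigma<\infty$ and, for $H>0$,*
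$$E\sum_{n<\sigma}\phi(t_n)\le\kappa\hat\phi(T),\qquad P(t_\sigma<T-H)\le G(H):=\kappa\sum_{k\ge0}\bar F(H+k).\tag{3}$$
*Also $G(H)\to0$ as $H\to\infty$.*

**Proof.** By (A1) and Lemma 1 there is $\delta>0$ such that any $N$ consecutive sojourns last at least $\delta$ with conditional probability at least $\delta$. Take an integer $m\ge1/\delta$. Any $Nm$ consecutive sojourns last at least $1$ with conditional probability at least $\delta^m$. Hence $\kappa=Nm\delta^{-m}$ will do.

Summing over the intervals $[T+k,T+k+1)$ gives $E\sigma<\infty$ and the first bound. The second follows from the first, since $P(t_\sigma<T-H)\le E\sum_{n<\sigma}\bar F(t_n-T+H)$. Finally, $G(H)\to0$ because the holding times have finite means. ∎

The next lemma is our maximum principle.

**Lemma 3.** *Let $w:\mathbb R\to\mathbb R^N$ be Borel and bounded on each half-line $(-\infty,t]$. Let $\phi\ge0$ be nonincreasing, and suppose*
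$$w_i(t)\le\phi(t)+\max_{a\in A_i}E_aw_J(t-\tau)\qquad(i\in S,\ t\ge T).$$
*Then for $t\ge T$ and $H>0$,*
$$w_i(t)\le\kappa\hat\phi(T)+\sup_{j,\ T-H\le s<T}w_j(s)^++G(H)\sup_{j,\ s<T}w_j(s)^+ .$$

**Proof.** Start at $(i,t)$ and always use a maximizing action. Iteration and bounded convergence give $w_i(t)\le E\sum_{n<\sigma}\phi(t_n)+Ew_{i_\sigma}(t_\sigma)$. Now apply (3). ∎

**Lemma 4.** *Equation (1) has exactly one locally bounded Borel solution. It is right continuous with left limits, and $\pi^*$ is $0$-optimal.*

**Proof.** Iterate (1) from $V^0=0$. The iterates $V^n$ are right continuous with left limits, by dominated convergence. By Lemma 2 they are bounded on $[0,t]$ by $K_t=\kappa(t+1)\sup_{a,s}|R_a(s)|$. Applying (2) $n$ times gives, for a suitable choice of actions,
$$|V_i^{n+m}(t)-V_i^n(t)|\le K_tP(t_n\ge0)\le K_t\,\kappa(t+1)/(n+1).$$
So the iterates converge locally uniformly to a solution. Uniqueness follows from (2) and Lemma 3.

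If the maximizer follows $\pi^*$, then $V_{i_n}(t_n)$ plus the reward collected before step $n$ is a submartingale. By Lemma 2 it is dominated by an integrable variable, so the expected total reward is at least $V_{i_0}(t_0)$. The argument for the minimizer is symmetric. ∎

The next result is a form of the multichain optimality equations [4] and of Kohlberg's invariant half-line [7]. We prove it by Blackwell's method [2].

**Lemma 5.** *There are $U,y\in\mathbb R^N$, depending only on the $P_a$ and $r_a$, such that the numbers*
$$b_a=E_aU_J-U_i,\qquad c_a=r_a+E_a[y_J-\tau U_J]-y_i\qquad(a\in A_i)$$
*have the following properties. Each $A_i$ contains an action with $b_a=c_a=0$, called conserving. Every other action in $A_i$ has $b_a\le0$ and $c_a<0$ if $i\in S_+$, and has $b_a\ge0$ and $c_a>0$ if $i\in S_-$.*

**Proof.** For small $\beta>0$ the matrices $M_f=(E_{f(i)}[1-\beta\tau;J=j])_{ij}$ are nonnegative. A row sum of a product of $N$ of them has the form
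$$E\prod_{n<N}(1-\beta\tau_n)=1-\beta E\sum_{n<N}\tau_n+O(\beta^2).$$
There are finitely many such products. By (A1) and Lemma 1, there is $c>0$ such that all these row sums are at most $1-c\beta$ for small $\beta$.

By (2), the $N$th iterate of the map
$$x\mapsto\Big(\operatorname*{opt}_{a\in A_i}\{r_a+E_a[(1-\beta\tau)x_J]\}\Big)_{i\in S}$$
is therefore a contraction with constant $1-c\beta$. So the map has a fixed point $x(\beta)=O(1/\beta)$.

Along some sequence $\beta\downarrow0$, a single rule $f$ attains the optimum at $x(\beta)$. Then $x(\beta)=(I-M_f)^{-1}(r_{f(i)})_i$ is rational in $\beta$, so $x(\beta)=U/\beta+y+O(\beta)$ along the sequence. Consequently
$$r_a+E_a[(1-\beta\tau)x_J(\beta)]-x_i(\beta)=b_a/\beta+c_a+O(\beta).$$
The left side vanishes for $a=f(i)$, so $f(i)$ is conserving. For $i\in S_+$ it is nonpositive, so either $b_a<0$, or $b_a=0$ and $c_a\le0$. In $S_-$ the signs are reversed. Replacing $y$ by $y+sU$ replaces $c_a$ by $c_a+sb_a$, and a large $s$ completes the proof. ∎

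Put $u(t)=V(t)-tU-y$ for $t\ge0$, and $u(t)=0$ for $t<0$. Substitution in (1) gives
$$u_i(t)=\operatorname*{opt}_{a\in A_i}\{c_a+tb_a+z_a(t)+E_au_J(t-\tau)\}\qquad(t\ge0),\tag{4}$$
where $z_a(t)=R_a(t)-r_a-E_a[y_J+(t-\tau)U_J;\tau>t]$. We have
$$|z_a(t)|\le\xi(t):=\rho(t)+(|y|+|U|)\max_aE_a[1+\tau-t;\tau>t].$$
The function $\xi$ is nonincreasing, and it is integrable by (A2) and (A3). Hence $\hat\xi(T)$ is finite and tends to $0$.

As in [9], we condense the system to the action sets $\tilde A_i=\{a\in A_i:b_a=0\}$.

**Lemma 6.** *The function $u$ is bounded, so $t^{-1}V(t)\to U$. There is $t^*\ge0$ such that*
$$u_i(t)=\operatorname*{opt}_{a\in\tilde A_i}\{c_a+z_a(t)+E_au_J(t-\tau)\}\qquad(t\ge t^*).\tag{5}$$

**Proof.** Lemma 5 gives $\operatorname{opt}_a(c_a+tb_a)=0$ for $t\ge0$. By (2) and (4),
$$|u_i(t)|\le\xi(t)+\max_aE_a|u_J(t-\tau)|.$$
Lemma 3 with $T=0$ yields $|u|\le\kappa\hat\xi(0)$. Thus $tb_a$ is the only unbounded term in (4), and for large $t$ no action with $b_a\ne0$ is optimal. ∎

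## 3. Proof of Theorem 1

In this section $S_-=\emptyset$, so $b_a\le0$ and $c_a\le0$ for all $a$. Put
$$\bar u_i=\limsup_{t\to\infty}u_i(t),\qquad \underline u_i=\liminf_{t\to\infty}u_i(t),\qquad\gamma=\max_i(\bar u_i-\underline u_i).$$
We shall show that (NA) forces $\gamma\le\gamma/2$.

**Lemma 7.** *Let $B$ be a class.*

*(i) $B$ is critical if and only if all its actions are conserving.*

*(ii) If some $x\in\mathbb R^N$ satisfies $x_i\le c_a+E_ax_J$ whenever $a\in B\cap A_i$, then $B$ is critical.*

**Proof.** By stationarity, $\sum_i\sum_{a\in B\cap A_i}\nu_a(E_ax_J-x_i)=0$ for every vector $x$. Taking $x=U$ gives $\sum\nu_ab_a=0$, so $b_a=0$ on $B$. Then $U$ is harmonic for an irreducible chain on $C(B)$, and so has a constant value $U_B$ there. Taking $x=y$ gives
$$\sum\nu_ac_a=\sum\nu_ar_a-U_B\sum\nu_aE_a\tau .$$
Since every $c_a\le0$, this proves (i). Under the hypothesis of (ii), stationarity gives $\sum\nu_ac_a\ge0$, so $c_a=0$ on $B$. ∎

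**Lemma 8.** *Some critical state $i$ has $\bar u_i-\underline u_i=\gamma$.*

**Proof.** Fatou's lemma applied to (5) gives
$$\bar u_i\le\max_{a\in\tilde A_i}\{c_a+E_a\bar u_J\},\qquad \underline u_i\ge\max_{a\in\tilde A_i}\{c_a+E_a\underline u_J\}.$$
Let $f(i)$ attain the first maximum. Then $\bar u_i-\underline u_i\le E_{f(i)}[\bar u_J-\underline u_J]$. So the states where this difference equals $\gamma$ form a closed set for $f$. That set contains a recurrent class of $f$, which is critical by Lemma 7(ii) with $x=\bar u$. ∎

For $\eta>0$ define the local average $\mathcal M_\eta w(t)=(2\eta)^{-1}\int_{-\eta}^{\eta}w(t+s)\,ds$.

We use the key renewal theorem ([5], Section XI.1) in the following form. Let $\mu$ be a nonarithmetic law on $[0,\infty)$ with finite mean $m$, and let $\mathcal N=\sum_{n\ge0}\mu^{*n}$. Suppose $\psi$ vanishes near $-\infty$ and is *directly Riemann integrable*, that is, almost everywhere continuous with $\sum_n\sup_{[n,n+1]}|\psi|<\infty$. Then $\mathcal N*\psi(t)\to m^{-1}\int\psi$. An atom of $\mu$ at zero is harmless, since removing it rescales $\mathcal N$ and $m^{-1}$ by the same factor.

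**Lemma 9.** *If $i$ lies in a critical class $B$ with nonarithmetic return time to $i$, then $\limsup_{t\to\infty}\mathcal M_\eta u_i(t)\le\underline u_i$ for every $\eta>0$.*

**Proof.** Extend $\xi$ by zero to $t<0$. By (4) and Lemma 7(i),
$$u_j(t)\ge-\xi(t)+E_au_J(t-\tau)\qquad(a\in B\cap A_j,\ t\in\mathbb R).$$
Operate $B$ from $i$ until the first return to $i$. The number $\sigma$ of steps has finite mean, and hence so does the law $\mu$ of the elapsed time. Optional stopping gives $u_i\ge\mu*u_i-\zeta$, where
$$\zeta(t)=E\sum_{n<\sigma}\xi(t-\tau_0-\dots-\tau_{n-1}).$$
This is a mixture of translates of $\xi$ by a finite measure. So it has bounded variation and is directly Riemann integrable.

Put $D=u_i-\mu*u_i+\zeta$. This function is nonnegative, bounded, almost everywhere continuous, and zero for $t<0$. Solving the renewal equation gives $u_i=\mathcal N*(D-\zeta)$.

For each $L$ we have $u_i\ge\mathcal N*(D1_{[0,L]}-\zeta)$, and the key renewal theorem applies to the right side. Letting $t\to\infty$ and then $L\to\infty$, we find that $D$ is integrable and
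$$\underline u_i\ge m^{-1}\int(D-\zeta).$$
The local average of an integrable function is continuous and directly Riemann integrable. Therefore
$$\mathcal M_\eta u_i=\mathcal N*\mathcal M_\eta(D-\zeta)\longrightarrow m^{-1}\int(D-\zeta).\qquad∎$$

Lemma 9 still allows $u_i$ to have ever narrower upward spikes. The next lemma limits their height.

**Lemma 10.** *For every $\varepsilon>0$ there are $\eta>0$ and $T$ such that $u_i(t)\le\mathcal M_\eta u_i(t)+\gamma/2+3\varepsilon$ for all $i$ and all $t\ge T$.*

**Proof.** For $0<s\le1$ let
$$w^s(t)=u(t)-\tfrac12u(t+s)-\tfrac12u(t-s).$$
Take an action that is optimal in (5) at $t$, and use it also at $t\pm s$. This gives
$$w^s_i(t)\le2\xi(t-1)+\max_aE_aw^s_J(t-\tau)\qquad(t\ge t^*+1).$$

Let $K=\sup|u|$, and choose $H$ with $2KG(H)\le\varepsilon$. Choose $T\ge t^*+1$ so large that $2\kappa\hat\xi(T-1)\le\varepsilon$ and $|u(t)-u(t')|\le\gamma+\varepsilon$ for all $t,t'\ge T-H-1$.

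Since $u$ is right continuous with left limits, $[T-H,T)$ is a finite disjoint union of intervals $[s',s'')$ on each of which every $u_j$ oscillates by at most $\varepsilon$. Choose $\eta\le1$ with $2\eta$ less than the length of each interval.

If $t\in[T-H,T)$ and $0<s\le\eta$, at least one of $t\pm s$ lies in the same interval as $t$. Hence
$$w^s_j(t)\le\tfrac12\varepsilon+\tfrac12(\gamma+\varepsilon)=\gamma/2+\varepsilon .$$
Lemma 3 now gives $w^s_i(t)\le\gamma/2+3\varepsilon$ for all $t\ge T$. Average over $0<s\le\eta$. ∎

**Proof of Theorem 1.** Assume (NA), and take $i$ from Lemma 8. Lemmas 9 and 10 give $\bar u_i\le\underline u_i+\gamma/2+3\varepsilon$ for every $\varepsilon>0$. So $\gamma\le\gamma/2$, and $u$ converges.

Now suppose (NA) fails at a critical state $i_0$. Let $B$ be the union of all critical classes through $i_0$, and let $C=C(B)$. Then $B$ is a class, and it is critical by Lemma 7(i). Its return time to $i_0$ therefore lies in $d\mathbb Z$ for some $d>0$.

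We first assign phases to the states of $C$. Every possible transition $(i,a,j)$ with $a\in B$ lies on a closed walk through $i_0$. Given that the process follows this walk, the holding times are independent and their sum lies in $d\mathbb Z$. Each is then constant modulo $d$, because its characteristic function has modulus one at $2\pi/d$. Let $\theta_j$ be the length, modulo $d$, of a walk in $B$ from $j$ to $i_0$. It does not depend on the walk, since closed walks through $i_0$ have length zero modulo $d$. Thus
$$\theta_i\equiv\tau+\theta_J\pmod d\qquad P_a\text{-a.s., for }a\in B\cap A_i .$$

Next let $\ell_j$ be the largest probability of ever reaching $C$ from $j$ using only conserving actions. Then $\ell=1$ on $C$, and $E_a\ell_J\le\ell_j$ for every conserving $a\in A_j$. Since states and actions are finite, a single rule $f$ of conserving actions attains $\ell$ ([12], Chapter 7).

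We claim that $E_a\ell_J<1$ for every conserving $a\in A_i\setminus B$ with $i\in C$. Otherwise, using $a$ and then $f$ returns the process to $C$ almost surely. Adding to $B$ the actions used on this excursion would give a larger critical class through $i_0$, a contradiction.

Choose $\eta\in(0,1]$ with $E_a\ell_J\le1-\eta$ for all these actions. Choose $\delta>0$ with $c_a\le-\delta$ for all nonconserving actions. For real $t$ put
$$W_j(t)=\delta-\delta\eta\sin^2\frac{\pi(t-\theta_j)}{d}\quad(j\in C),\qquad W_j(t)=\delta\ell_j\quad(j\notin C).$$
Then $0\le W_j\le\delta\ell_j$. For $t\ge0$ and $a\in A_i$,
$$c_a+tb_a+E_aW_J(t-\tau)\le W_i(t),\quad\text{with equality if }a\in B.\tag{6}$$
The equality follows from the phase relation. For nonconserving $a$, the left side is at most $0$. For conserving $a\notin B$, it is at most $\delta(1-\eta)$ if $i\in C$, and at most $\delta\ell_i$ otherwise.

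Take
$$R_a(t)=r_a+E_a[y_J+(t-\tau)U_J+W_J(t-\tau);\tau>t].$$
These functions satisfy (A3) by (A2), and they give $z_a(t)=E_a[W_J(t-\tau);\tau>t]$.

Let $w=u-W$ for $t\ge0$, and $w=0$ for $t<0$. By (4) and (6), $w_i(t)\le\max_aE_aw_J(t-\tau)$, so $w\le0$ by Lemma 3. Also $w_i(t)\ge E_aw_J(t-\tau)$ for $a\in B\cap A_i$. Iterating this until the clock is negative gives $w_i\ge0$ for $i\in C$. Hence $u_{i_0}(t)=W_{i_0}(t)$ for all $t\ge0$, and this does not converge. ∎

## 4. Proof of Theorem 2

Lemmas 7–10 depend on every optimum being a maximum. With two players we use a coupling instead. Assume (AC), and let $B$ be the unavoidable set in that condition. The first lemma is Mineka's construction [11].

**Lemma 11.** *There are $h_0,\delta_0>0$ such that, for each $0<h\le h_0$ and $a\in A$, there is a random triple $(J,\tau,\tau')$ with these properties:*

*(i) $(J,\tau)$ and $(J,\tau')$ both have law $P_a$.*

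*(ii) $\tau'-\tau$ is symmetrically distributed on $\{-h,0,h\}$.*

*(iii) If $a\in B$, then $P(\tau'\ne\tau)\ge\delta_0$.*

**Proof.** For $a\notin B$ take $\tau'=\tau$. For $a\in B$ there are a state $j$ and a function $k\ge0$ on $\mathbb R$ with $\int k>0$ and $P_a(J=j,\tau\in ds)\ge k(s)\,ds$. Put $k_h(s)=\frac12\min\{k(s),k(s+h)\}$.

Give mass $k_h(s)\,ds$ to each of $(j,s,s+h)$ and $(j,s+h,s)$. Both marginals receive the density $k_h(s)+k_h(s-h)\le k(s)$. Place the rest of $P_a$ on $\{\tau'=\tau\}$. Then $P(\tau'\ne\tau)=2\int k_h$, which tends to $\int k$ as $h\to0$ by continuity of translation in $L^1$. ∎

For the next two lemmas fix $K>0$, nonempty sets $A_i'\subset A_i$, and numbers $c_a'$. Define
$$(\Gamma w)_i(t)=\operatorname*{opt}_{a\in A_i'}\{c_a'+E_aw_J(t-\tau)\}.$$
Call a Borel function $w:\mathbb R\to\mathbb R^N$ a *$(T,\delta)$-solution* if $|w|\le K$ everywhere and $|w-\Gamma w|\le\phi$ on $[T,\infty)$, for some nonincreasing $\phi$ with $\hat\phi(T)\le\delta$. The constants in the two lemmas do not depend on $w$ or $T$.

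**Lemma 12.** *Given $H,\eta>0$, there are $L_1,\delta_1>0$ such that every $(T,\delta_1)$-solution satisfies $|w(t)-w(t')|\le\eta$ whenever $t,t'\ge T+L_1$ and $|t-t'|\le H$.*

**Proof.** By subdividing and reducing $\eta$, we may assume $0<h=|t-t'|\le h_0$. We construct a process $(i_n,t_n,t_n')$ with one state and two clocks, starting from $(i,t,t')$. At each step choose $a\in A'_{i_n}$ to maximize
$$E_aw_J(t_n-\tau)-E_aw_J(t_n'-\tau).$$
Draw the triple of Lemma 11 and move to $(J,t_n-\tau,t_n'-\tau')$.

The process $(t_n-t_n')/h$ starts at $\pm1$, and its successive nonzero steps are independent fair signs. By Lemmas 1 and 11, each block of $N$ steps contains a nonzero step with conditional probability at least $p_B\delta_0$.

Let $\sigma$ be the first $n$ with $t_n=t_n'$. For every $k$, the probability $P(\sigma>n)$ is at most the probability that a simple random walk from $1$ avoids $0$ for $k$ steps, plus $P(\mathrm{Bin}(\lfloor n/N\rfloor,p_B\delta_0)<k)$. Hence $P(\sigma>n)\le\varepsilon_n$, where $\varepsilon_n\to0$ depends only on the laws $P_a$.

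Put $X_k=w_{i_k}(t_k)-w_{i_k}(t_k')$. While both clocks are at least $T$, inequality (2) gives
$$X_k\le2\delta_1+E[X_{k+1}\mid\text{past}].$$
Stop at $\sigma$, at step $n$, or when a clock falls below $T$, whichever comes first. In the first case $X$ vanishes. The last case requires one of $2n$ holding times to exceed $L_1/n$. Therefore
$$w_i(t)-w_i(t')\le2n\delta_1+2K\big(\varepsilon_n+2n\bar F(L_1/n)\big).$$
Choose $n$, and then $L_1$ and $\delta_1$, so that this is at most $\eta$. Interchanging $t$ and $t'$ finishes the proof. ∎

**Lemma 13.** *Given $\varepsilon>0$, there are $L,\delta>0$ such that every $(T,\delta)$-solution stays within $\varepsilon$ of some constant vector on $[T+L,\infty)$.*

**Proof.** On constant functions, $\Gamma$ acts as a continuous map of $\mathbb R^N$. By compactness there is $\eta\in(0,\varepsilon/4]$ such that every $x$ with $|x|\le K$ and $|x-\Gamma x|\le3\eta$ is within $\varepsilon/4$ of a fixed point $x^*$ with $|x^*|\le K$.

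Choose $H$ with $2KG(H)\le\eta$, and take $L_1,\delta_1$ from Lemma 12. Put $L=L_1+H$ and $\delta=\min(\delta_1,\eta/\kappa)$.

Let $w$ be a $(T,\delta)$-solution and $x=w(T+L)$. Then $|w-x|\le\eta$ on $[T+L-H,T+L]$. Since $\bar F\le G$,
$$|x-\Gamma x|\le\delta+\eta+2K\bar F(H)\le3\eta .$$
Take $x^*$ as above. By (2), for $t\ge T+L$,
$$|w_i(t)-x_i^*|\le\phi(t)+\max_aE_a|w_J(t-\tau)-x_J^*|.$$
Lemma 3 bounds the left side by $\kappa\delta+(\eta+\varepsilon/4)+2KG(H)\le\varepsilon$. ∎

**Proof of Theorem 2.** Take $A_i'=\tilde A_i$, $c_a'=c_a$ and $K>\sup|u|$. For any $\delta>0$, equation (5) makes $u$ a $(T,\delta)$-solution once $T$ is large. By Lemma 13, $u(t)$ satisfies the Cauchy criterion. Let $x$ be its limit, so that $Y=y+x$. Passing to the limit in (5) gives
$$x_i=\operatorname*{opt}_{a\in\tilde A_i}\{c_a+E_ax_J\}.\tag{7}$$

We turn to the rates. Let $A_i^*$ be the set of optimal actions in (7). From now on let $\Gamma$ be defined by $A_i'=A_i^*$ and $c_a'=0$, so that $\Gamma$ commutes with multiplication by positive numbers. Put $w=u-x$ on $\mathbb R$. For large $t$ the optimum in (5) is attained in $A_i^*$, and hence
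$$|w(t)-\Gamma w(t)|\le\xi(t).$$

In case (i) let $g(s)=e^s$ and $\beta_0=\alpha/2$. In case (ii) let $g(s)=(1+s)^p$ and $\beta_0=1$. Put $\chi(s)=\max_aE_a[g(\beta_0\tau);\tau>s]$. In both cases
$$\sup_{t\ge0}g(\beta_0t)\hat\xi(t)<\infty,\qquad\hat\chi(0)<\infty.\tag{8}$$
For the first bound, $\xi(t)=O(e^{-\alpha t})$ in case (i). In case (ii), $\int t^p\xi(t)\,dt<\infty$ and $\hat\xi(t)\le\int_{t-1}^\infty\xi$ for $t\ge1$. The second bound holds because $E_a[(1+\tau)g(\beta_0\tau)]<\infty$.

Take $L,\delta$ from Lemma 13 with $K=4$ and $\varepsilon=1/3$. Choose $D\ge L$ with $4\hat\chi(D-L)\le\delta/2$. Then choose $\beta\in(0,\beta_0]$ with $g(\beta D)\le2$. The weight $\omega(s)=g(\beta s^+)$ is nondecreasing and satisfies $\omega(s+s')\le\omega(s)\omega(s')$. It suffices to show that the nondecreasing sequence of finite numbers
$$\Lambda_n=\sup_{s\in\mathbb R}|w(s)|\,\omega(s\wedge n)$$
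is bounded.

Suppose instead that $\Lambda_n\to\infty$. Choose $t=t(n)$ with $|w(t)|\,\omega(t\wedge n)\ge\Lambda_n/2$, and put $m=|w(t)|$. Then $m\,\omega(t)\to\infty$, and $t\to\infty$ because $w$ is bounded. Since $t\wedge n\le s\wedge n+(t-s)^+$, we also have
$$|w(s)|\le2m\,\omega(t-s)\qquad(s\in\mathbb R).\tag{9}$$

Define $\tilde w(s)=w(s)/m$ for $s\ge t-D$, and $\tilde w(s)=0$ otherwise. By (9), $|\tilde w|\le4$. For $s\ge t-L$, (9) also gives
$$|w(s-\tau)|/m\le2\omega(L)\omega(\tau)\le4g(\beta_0\tau).$$
Hence, for large $n$,
$$|\tilde w(s)-\Gamma\tilde w(s)|\le\phi(s):=\xi(s)/m+4\chi(s-t+D)\qquad(s\ge t-L).$$
By (8), $\hat\xi(t-L)/m=O\big(1/(m\,\omega(t))\big)\to0$. So $\hat\phi(t-L)\le\delta$ for large $n$, and $\tilde w$ is a $(t-L,\delta)$-solution.

Lemma 13 now gives $|\tilde w(t)-\tilde w(s)|\le2/3$ for all $s\ge t$. But $|\tilde w(t)|=1$, while $\tilde w(s)\to0$ as $s\to\infty$. This contradiction proves (i) and (ii). ∎

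## 5. Proof of Theorem 3

Let $x=\lim u(t)$. Then (7) holds, and we let $f(i)$ attain the optimum there. Consider
$$\Delta_a(t)=c_a+tb_a+E_ax_J-x_i\qquad(a\in A_i).$$
This vanishes for $a=f(i)$. By (7) and Lemma 5, there is $T_0>0$ such that for $t\ge T_0$ it is nonpositive in $S_+$ and nonnegative in $S_-$.

Put $X(t)=tU+y+x$ for $t\ge0$, and $X(t)=x$ for $t<0$. Then $V-X=u-x$ on $\mathbb R$. The calculation leading to (4) gives
$$R_a(t)+E_aX_J(t-\tau)-X_i(t)=\Delta_a(t)+z_a(t)\qquad(t\ge0).\tag{10}$$

Fix $T\ge T_0$. Let the maximizer use $f$ while the clock is at least $T$, and $\pi^*$ afterwards. Let the minimizer play arbitrarily. From $(i,t)$ with $t<T$ there is no loss, by Lemma 4.

For $t\ge T$, let $\sigma=\min\{n:t_n<T\}$. At each step $n<\sigma$, the right side of (10) is at least $-\xi(t_n)$. So (3) gives
$$E\Big[\sum_{n<\sigma}R_{a_n}(t_n)+X_{i_\sigma}(t_\sigma)\Big]\ge X_i(t)-\kappa\hat\xi(T).$$
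From step $\sigma$ on, the maximizer secures $V_{i_\sigma}(t_\sigma)$. The expected total reward thus falls short of $V_i(t)$ by at most $\kappa\hat\xi(T)+|u(t)-x|+E|u(t_\sigma)-x|$. By (3), this is at most
$$\kappa\hat\xi(T)+2\sup_{s\ge T/2}|u(s)-x|+G(T/2)\sup_{s}|u(s)-x|.$$

The same bound holds for the minimizer. It does not depend on $(i,t)$, and it tends to zero as $T\to\infty$. It is exponentially small in $T$ under the hypotheses of Theorem 2(i), and $O(T^{-p})$ under those of Theorem 2(ii). Taking for $t(\varepsilon)$ a value of $T$ that makes it at most $\varepsilon$ proves the theorem. ∎

## 6. Remarks

*Nonarithmetic return times do not suffice for two players.* Let $S_+=\{1,2\}$, $S_-=\{3\}$, $\alpha_1=\sqrt2-1$ and $\alpha_2=\sqrt5-2$. In state 3 the minimizer selects $k\in\{1,2\}$, and the process moves to $k$ after time $1$ or $1+\alpha_k$, each with probability $\frac12$. In state $k$ the maximizer chooses whether to return to 3 after time $1$ or after time $1-\alpha_k$. In every class, each return time takes the value $2$ and an irrational value with positive probability, so it is nonarithmetic.

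Let $\psi(t)=(\frac1{20}-\operatorname{dist}(t,\mathbb Z))^+$. The five functions $\psi(t)$, $\psi(t\pm\alpha_1)$, $\psi(t\pm\alpha_2)$ have disjoint supports. Put $W_3=\psi$ and $W_k(t)=\psi(t)+\psi(t+\alpha_k)$. Then
$$\max\{W_3(t-1),W_3(t-1+\alpha_k)\}=W_k(t),$$
$$\min_k\tfrac12\{W_k(t-1)+W_k(t-1-\alpha_k)\}=\psi(t)+\min_k\tfrac12\{\psi(t+\alpha_k)+\psi(t-\alpha_k)\}=W_3(t).$$
The rewards $R_a(t)=E_a[W_J(t-\tau);\tau>t]$ satisfy (A3) and give $V=W$ on $[0,\infty)$. Thus $U=0$, and $V$ is periodic and nonconstant.

*Direct Riemann integrability cannot replace right continuity.* Delete state 2 from this example, leaving one controller and a model satisfying (NA). Pay $1$ for entering state 3 with exactly zero time remaining, and nothing otherwise. The controller can make every round trip last exactly $2$, so $V_3(2n)=1$ for all $n\ge0$. But $V_3(t)=0$ for $t\notin\mathbb Z+\alpha_1\mathbb Z$. So the usual hypothesis of the key renewal theorem is insufficient in Theorem 1.

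*The moment conditions are sharp.* Take one state, one action, $R\equiv1$, and a holding time with a density and mean $m$. Then $V$ is the renewal function. By Wald's identity, $mV(t)-t=\mathcal N*k(t)$, where $k(t)=E(\tau-t)^+$ for $t\ge0$. This tends to infinity if $E\tau^2=\infty$, so (A2) is needed.

If $E\tau^2<\infty$, put $Y=E\tau^2/(2m^2)$ and $w(t)=V(t)-t/m-Y$. The identity $\int_0^tV(t-s)\bar F(s)\,ds=t$ becomes
$$\int_0^tw(t-s)\bar F(s)\,ds=\int_t^\infty\Big(Y+\frac{t-s}m\Big)\bar F(s)\,ds .$$
For $\bar F(s)=(1+s)^{-p-2-\varepsilon}$, the right side has exact order $t^{-p-\varepsilon}$. This rules out $w(t)=O(t^{-p-2\varepsilon})$. So the exponent in Theorem 2(ii) cannot be increased.

We do not have a necessary and sufficient condition for two players, and we claim no rate under (NA) alone.

## 7. Acknowledgment

The condensed system and the form of Theorem 3 come from [9]. The use of randomized rules of maximal gain follows [13] and [14]. Reducing the question of rates to the homogeneous equation at the limit follows [15]. Couplings have been used before to compare the values of a game at two points, for example by Luiro and Parviainen [10].
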